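# Networked Bandits with Arbitrarily Dependent Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a networked bandit, selecting one of $K$ users collects the payoffs of that user and its relations. Each mean payoff is linear in a $d$-dimensional context. Standard analyses require the noise to be unpredictable from the joint past of all users, which fails as soon as a shock takes one round to cross an edge. We assume only that each user's own noise sequence is sub-Gaussian, and allow any dependence between users, at any time lag. For bounded parameters and contexts, with networks and contexts arbitrary but fixed in advance, we prove that the minimax expected regret over $T\ge d^2$ rounds is $\tilde\Theta(K\sqrt{dT})$. This is also the worst-case rate for independent rounds. It is attained by a polynomial-time algorithm that limits what its own sampling decisions reveal about the noise. We give smaller bounds for sparse networks. We also show that NetBandits and LinUCB can suffer linear regret even when every user's noise is i.i.d.

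**Keywords:** networked bandits; dependent noise; selection bias; minimax regret

## 1. INTRODUCTION

A bandit algorithm chooses which payoffs to observe and then learns from them. This is safe when it cannot anticipate the noise in the payoff it is about to see. The usual way to guarantee this is to assume that the noise is centered given everything that has happened so far.

Fang and Tao [9] introduced networked bandits because users of a social network are not independent. In their model, content promoted to one user also reaches that user's relations, and all of them return payoffs. Their algorithm, NetBandits, comes with a regret bound of $\tilde O(Kd\sqrt T)$. Their noise condition [9, Eq. (4)] conditions each user's noise only on *that user's own* history. They close by noting that effects in real networks may propagate with delay.

Under delay, a user's own history and the joint history are very different things. Suppose a rumor lowers one user's response today and a friend's response tomorrow. Each user alone may have i.i.d. noise. However, an algorithm that turns to the friend after a disappointment sees the friend only on bad days. We ask whether efficient learning is possible when nothing is known about such dependence.

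We make three contributions. They assume bounded parameters and contexts, sub-Gaussian noise sequences, and networks and contexts that are fixed in advance and revealed online.

1. **The minimax rate.** Under arbitrary dependence between users, the minimax expected regret over all networks is $\tilde\Theta(K\sqrt{dT})$ for $T\ge d^2$. No mixing, stationarity or martingale property is needed (Theorems 1 and 2).
2. **The role of structure.** Suppose a selection invokes at most $\Delta$ users, and the users split into $\chi$ groups with independence inside each group. With $m=\max\{\Delta,\chi\}$, our algorithm has regret $\tilde O((\Delta m)^{1/4}\sqrt{dKT})$. This is optimal up to logarithms when $\chi=\Delta$ and $T\ge d^2K/\Delta$.
3. **The failure of optimism.** A lag of one round can make the regret of NetBandits linear, although the noise condition printed in [9] holds (Theorem 3).

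The main difficulty is that one bit of information about the noise can bias the samples of all $K$ users at once. The sampling decisions may therefore reveal only about $d$ nats about the noise, even though they depend on $dK$ estimated parameters. We achieve this by masking the estimates with Gaussian noise whose variance is inflated about $K$ times. The inflation is affordable because independent masks largely cancel when summed over a neighborhood.

## 2. RELATED WORK

Disjoint linear payoffs were popularized by LinUCB [17], and NetBandits uses the confidence sets of [1]. Takemura et al. [22] give near-optimal bounds for linear semi-bandits. Qin and Zhang [19] obtain $\tilde O(\sqrt{\Delta KT\log|\mathcal F|})$ for a general payoff class $\mathcal F$. The arguments in [1, 19, 22] need noise that is centered given the learner's whole history. Adversarial methods [14] avoid that need and give bounds of the form $\sqrt{\Delta KT\log|\Pi|}$ against a policy class $\Pi$. With $\log|\Pi|\approx dK$ and $\Delta=K$, this is $K^{3/2}\sqrt{dT}$.

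The closest work on dependent noise is by Abélès et al. [2]. They study linear bandits with action sets fixed in advance and a single mixing noise sequence. Their bounds grow with the mixing time. Semiparametric bandits [15] tolerate an arbitrary disturbance, provided that it is common to all actions in a round. Grünewälder and Khaleghi [11] observe that payoffs sampled from mixing arms need not inherit the properties of those arms. Here every user has its own noise sequence, and their joint law need not mix at any rate.

Several of our tools are known. Layered elimination comes from [3, 7]. Noisy dyadic sums come from private counting [6, 8] and were used for linear bandits in [21]. Russo and Zou [20] bound selection bias by mutual information, and Feldman and Steinke [10] control that information with calibrated Gaussian noise. Neel and Roth [18] use privacy to reduce the bias of data gathered by bandit algorithms. Our additions are a recursion that keeps the information near $dK/m$, and a covering rule that turns average control of the bias into control over every candidate neighborhood.

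## 3. NETWORKED BANDITS WITH DEPENDENT USERS

There are $K\ge2$ users and $T\ge2$ rounds. In round $t$ the learner sees:

- a nonempty set $\mathcal K_t\subseteq[K]$ of selectable users, called arms;
- for each arm $a$, the set $N_t(a)\subseteq[K]$ of users it invokes, with $a\in N_t(a)$ and $|N_t(a)|\le\Delta\le K$;
- a context $x_{v,t}\in\mathbb R^d$ for each user $v$, with $\|x_{v,t}\|\le1$.

These objects form an arbitrary deterministic sequence. The learner selects $a_t\in\mathcal K_t$ and, for each $v\in N_t(a_t)$, receives and observes
$$y_{v,t}=\mu_{v,t}+\epsilon_{v,t},\qquad \mu_{v,t}=x_{v,t}^\top w_v .$$
The vectors $w_v$ are fixed and unknown, with $\|w_v\|\le1$. The noise array $\epsilon\in\mathbb R^{K\times T}$ is drawn before play, independently of the learner's private randomness. Its rows are denoted by $\epsilon_v$.

With $g_t(a)=\sum_{v\in N_t(a)}\mu_{v,t}$, the regret is
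$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal K_t}g_t(a)-g_t(a_t)\Big).$$
We call the difference $\max_{a'} g_t(a')-g_t(a)$ the *gap* of $a$. Since choices may be correlated with the noise, we also consider the *payoff regret* $\mathcal R'_T$, in which $g_t(a_t)$ is replaced by $\sum_{v\in N_t(a_t)}y_{v,t}$.

A random vector $\xi$ is *sub-Gaussian* if $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for every deterministic $u$.

**ASSUMPTION 1.** *The users can be partitioned into at most $\chi\le K$ groups so that, for each group $G$, the array $\epsilon_G=(\epsilon_v)_{v\in G}$ is sub-Gaussian.*

The learner knows $T$, $\Delta$ and $\chi$, but not the partition. Different groups may depend on each other in any way.

The main case is $\chi=K$, which asks only that each row be sub-Gaussian. By the tower property, this follows from the condition of [9] with $R=1$:
$$\mathbb E[e^{\lambda\epsilon_{v,t}}\mid \epsilon_{v,1},\dots,\epsilon_{v,t-1}]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R. \tag{1}$$
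It also covers every centered Gaussian row whose covariance has norm at most one. Independent sub-Gaussian rows may share a group. A noise scale $R>1$ is handled by dividing the payoffs by $R$, which multiplies the regret bounds by $R$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and
$$m=\max\{\Delta,\chi\},\qquad \Lambda=\log_2(4KT),\qquad Y=\max_{v,t}|y_{v,t}|.$$
A union bound gives $\mathbb EY^2\le C\Lambda$. We write $\|x\|_V^2=x^\top Vx$.

## 4. ALGORITHM

### 4.1 Layers

Set
$$\rho=\Lambda^{7/2}(\Delta m)^{1/4}\sqrt{dK/T},\qquad r_*=\rho\sqrt{m/\Delta},\qquad r_\ell=2^{-\ell}\Delta,\qquad \sigma^2=m\Lambda^3 .$$
Let $L$ be the number of integers $\ell\ge1$ with $r_\ell\ge r_*$. Then $r_L<2r_*$. Also $L+1\le\Lambda$, because $r_*\ge\rho\ge\Delta/\sqrt T$. Define probabilities
$$q_\ell=\rho/r_\ell\quad(1\le\ell\le L),\qquad q_{L+1}=\rho/r_*=\sqrt{\Delta/m}.$$

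A round moves through layers $1,\dots,L+1$. Each layer receives a set $A$ of candidate arms. It either *takes* the round and explores within $A$, or *passes* the round on after removing arms that look poor. If the last layer passes, its best-looking arm is played. A layer learns only from the rounds it takes.

We now describe one layer and omit its index. Let $J=\lceil\log_2K\rceil$, so that $J+1\le\Lambda$. The layer keeps one ridge regression for each pair $(v,j)$ with $v\in[K]$ and $0\le j\le J$.

In round $t$ the layer builds sets of users $W_0\subseteq\dots\subseteq W_J$, defined below. Regression $(v,j)$ receives the feature $z_t=x_{v,t}$ if the layer takes the round and $v\in W_j$. Otherwise it receives $z_t=0$. For this regression put
$$V_t=2^j\,\mathrm{Id}+\sum_{s\le t}z_sz_s^\top,\qquad h_{v,j}=\|x_{v,t}\|^2_{V_{t-1}^{-1}}\le1 .$$

The following facts are standard (see [1, 5]).

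**LEMMA 1.** *For any one regression, let $P$ be the $T\times T$ matrix with $P_{ts}=z_t^\top V_{t-1}^{-1}z_s$ for $s<t$ and zeros elsewhere. Then*
$$\|P\|_F^2\le\sum_t\|z_t\|^2_{V_{t-1}^{-1}}\le2d\Lambda,\qquad \|P\|_{\rm op}^2\le6 .$$

PROOF. Put $k_t=\|z_t\|^2_{V_{t-1}^{-1}}\le1$. Row $t$ of $P$ has squared norm at most $k_t$, and
$$\sum_tk_t\le2\sum_t\ln(1+k_t)=2\ln\frac{\det V_T}{\det V_0}\le2d\Lambda .$$
For $u\in\mathbb R^T$ let $S_t=\sum_{s\le t}z_su_s$. The Sherman–Morrison formula gives
$$\|S_t\|^2_{V_t^{-1}}-\|S_{t-1}\|^2_{V_{t-1}^{-1}}=u_t^2-\frac{(u_t-(Pu)_t)^2}{1+k_t}.$$
Summing over $t$ yields $\|u-Pu\|^2\le2\|u\|^2$. Hence $\|P\|_{\rm op}\le1+\sqrt2$. □

### 4.2 Exploration by covering

The layer lists the arms of $A$ greedily as $a_{(1)},a_{(2)},\dots$. At step $i$ it sets $j=\min\{J,\lceil\log_2i\rceil+1\}$. It then appends the unlisted arm $a$ that maximizes the sum of $h_{v,j}$ over the users $v\in N_t(a)$ not invoked by an earlier arm of the list. Define
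$$W_j=\bigcup_{i\le\min\{2^j,|A|\}}N_t(a_{(i)}),\qquad H_t=\sum_{j=0}^J\sum_{v\in W_j}h_{v,j}.$$
Every user invoked by a candidate lies in $W_J$. For such a user put
$$j(v)=\min\{j:v\in W_j\},\qquad \omega_v=\sqrt{2^{j(v)}h_{v,j(v)}} .$$

**LEMMA 2.** *Every $a\in A$ satisfies $\sum_{v\in N_t(a)}\omega_v^2\le4H_t$. The sum of $H_t$ over the rounds taken by the layer is at most $2dK\Lambda^2$.*

PROOF. Fix $1\le j\le J$ and let $\alpha=\sum_{v\in N_t(a)\setminus W_{j-1}}h_{v,j}$. If $\alpha>0$, then $a$ is not among the first $2^{j-1}$ arms. It was therefore available at every step $i$ with $2^{j-2}<i\le2^{j-1}$.

There are at least $2^{j-2}$ such steps. Each uses the weights $h_{\cdot,j}$ and covers new users of total weight at least $\alpha$. Thus $2^j\alpha\le4\sum_{v\in W_j}h_{v,j}$, which bounds the contribution of the users with $j(v)=j$. Users with $j(v)=0$ contribute at most $\sum_{v\in W_0}h_{v,0}$. Summing over $j$ proves the first claim.

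The second claim is Lemma 1, summed over at most $K\Lambda$ regressions. □

When the layer takes the round, it plays $a_{(i)}$ with probability proportional to $1/i$. Let $p_{v,t}$ be the probability that user $v$ is then observed. Since $\sum_{i\le K}1/i\le\Lambda$,
$$p_{v,t}\ge\frac1{2^j\Lambda}\qquad(v\in W_j). \tag{2}$$
For $v\in W_J$ the layer records the importance-weighted payoff
$$\tilde y_{v,t}=\mathbf 1\{v\in N_t(a_t)\}\,y_{v,t}/p_{v,t}.$$
Terms with $z_t=0$ are omitted from all sums below.

### 4.3 Masked estimates

A *block* is a dyadic interval $B=\{(k-1)2^i+1,\dots,k2^i\}\subseteq[T]$. Blocks have at most $\Lambda$ different lengths. The binary expansion of $t-1$ partitions $[t-1]$ into a family $\mathcal D_t$ of at most $\Lambda$ blocks.

At the end of block $B$, regression $(v,j)$ stores the *summary*
$$Z_B=\sum_{s\in B}z_s\tilde y_{v,s}+\gamma_B,\qquad \gamma_B\sim\mathcal N\big(0,\;2^j\sigma^2V_{\max B}\big). \tag{3}$$
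Each *mask* $\gamma_B$ is generated from a fresh standard Gaussian vector. In layer $L+1$ we set $\gamma_B=0$ instead. Using regression $(v,j(v))$ for user $v$, the layer predicts
$$\hat\mu_{v,t}=x_{v,t}^\top V_{t-1}^{-1}\sum_{B\in\mathcal D_t}Z_B,\qquad \hat g_t(a)=\sum_{v\in N_t(a)}\hat\mu_{v,t}. \tag{4}$$

**Algorithm 1** MaskedNet, round $t$

1. Set $A=\mathcal K_t$. For each layer $\ell$, toss an independent coin with heads probability $q_\ell$.
2. For $\ell=1,\dots,L+1$:
   - Compute the list, $H_t$ and $\hat g_t$ of layer $\ell$.
   - If its coin shows heads, or if $\ell\le L$ and $H_t>r_\ell^2/(400\sigma^2\Lambda^2)$, the layer takes the round. Draw $a_t$ from its list and go to step 3.
   - Otherwise, if $\ell\le L$, keep in $A$ only the arms with $\hat g_t(a)\ge\max_A\hat g_t-r_\ell$.
   - Otherwise, let $a_t$ maximize $\hat g_t$ over $A$.
3. Play $a_t$ and update the layer that took the round, if any. In every layer, store the summaries of the blocks ending at $t$.

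Ties are broken by label, and each layer has its own source of randomness. The running time per round is polynomial in $K$, $d$ and $\log T$.

## 5. REGRET ANALYSIS

Let $U_\ell$ consist of all coins and all summaries of layers $1,\dots,\ell-1$, over the whole horizon. Two facts follow by induction over layers and, within a layer, over rounds.

- **(F1)** $U_\ell$ determines which rounds reach layer $\ell$ and which it takes. It also determines the layer's candidate sets, lists, features, matrices $V_t$ and probabilities $p_{v,t}$. None of these uses the layer's own arm draws, masks or observations.
- **(F2)** The randomness for the arm draws and masks of layer $\ell$ is independent of $(\epsilon,U_\ell)$. Earlier layers never use it, and the environment does not react to it.

With independent rounds, layering makes a layer's features independent of the noise it observes. Here it does not. We measure the remaining dependence by the mutual information
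$$\mathcal I_\ell=I(\epsilon;U_\ell).$$

We use the Donsker–Varadhan inequality. If $U'$ has the law of $U$ and is independent of $\xi$, then
$$\mathbb E\,\phi(\xi,U)\le I(\xi;U)+\ln\mathbb E\,e^{\phi(\xi,U')} \tag{5}$$
whenever $\phi$ is bounded below or $\phi(\xi,U)$ is integrable.

**LEMMA 3.** *Let $Q_1,\dots,Q_K$ be $T\times T$ matrices determined by a random element $U$, with $0\preceq Q_v\preceq\kappa\,\mathrm{Id}$ and $\operatorname{tr}Q_v\le\tau$. Under Assumption 1,*
$$\mathbb E\sum_v\epsilon_v^\top Q_v\epsilon_v\le2K\tau+4\kappa m\,I(\epsilon;U).$$

PROOF. Fix a group $G$ and a deterministic matrix $0\preceq Q\preceq\kappa\,\mathrm{Id}$. As in [12], introduce an independent standard Gaussian vector $\eta$. Then
$$\mathbb Ee^{\epsilon_G^\top Q\epsilon_G/(4\kappa)}=\mathbb Ee^{\langle\epsilon_G,Q^{1/2}\eta\rangle/\sqrt{2\kappa}}\le\mathbb Ee^{\eta^\top Q\eta/(4\kappa)}=\det\Big(\mathrm{Id}-\frac Q{2\kappa}\Big)^{-1/2}\le e^{\operatorname{tr}Q/(2\kappa)}.$$
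Apply (5) with $\phi=\sum_{v\in G}\epsilon_v^\top Q_v\epsilon_v/(4\kappa)$, taking $Q$ block diagonal. Since $I(\epsilon_G;U)\le I(\epsilon;U)$,
$$\mathbb E\sum_{v\in G}\epsilon_v^\top Q_v\epsilon_v\le2|G|\tau+4\kappa\, I(\epsilon;U).$$
Sum over the at most $m$ groups. □

Lemma 3 shows how information creates bias. Biased summaries in turn reveal more information. The next lemma shows that the masks stop this feedback from growing.

**LEMMA 4.** *For every $\ell\le L+1$, we have $\mathcal I_\ell\le CdK\Lambda^3/m$.*

PROOF. The coins are independent of $\epsilon$, so $\mathcal I_1=0$. For $\ell\le L$, let $Z^\ell$ collect the summaries of layer $\ell$. The chain rule gives
$$\mathcal I_{\ell+1}-\mathcal I_\ell=I(\epsilon;Z^\ell\mid U_\ell)\le I\big((\epsilon,\text{arm draws of layer }\ell);Z^\ell\mid U_\ell\big).$$
The right side is at most the expected relative entropy between the conditional law of $Z^\ell$ and any reference law determined by $U_\ell$.

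By (F1) and (F2), the summaries are independent Gaussians given $\epsilon$, $U_\ell$ and the draws. For the reference law, keep their covariances and replace $\tilde y_{v,s}$ by $\mu_{v,s}$ in (3). This gives
$$\mathcal I_{\ell+1}-\mathcal I_\ell\le\frac1{2\sigma^2}\,\mathbb E\sum_{v,j}2^{-j}\sum_B\Big\|\sum_{s\in B}z_s(\tilde y_{v,s}-\mu_{v,s})\Big\|^2_{V_{\max B}^{-1}}. \tag{6}$$

Write $\tilde y_{v,s}-\mu_{v,s}=\epsilon_{v,s}+(\tilde y_{v,s}-y_{v,s})$. Given $(\epsilon,U_\ell)$, the second terms are centered and independent over $s$. By (2), their variances are at most $2^j\Lambda Y^2$. The cross terms in (6) therefore vanish.

For each regression, Lemma 1 and $V_{\max B}\succeq V_{s-1}$ give
$$\sum_B\sum_{s\in B}\|z_s\|^2_{V_{\max B}^{-1}}\le2d\Lambda^2. \tag{7}$$
So the second terms contribute at most $2dK\Lambda^4\,\mathbb EY^2\le CdK\Lambda^5$ to the expectation in (6).

The first terms contribute $\mathbb E\sum_v\epsilon_v^\top Q_v\epsilon_v$, where
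$$Q_v=\sum_j2^{-j}\sum_BX_BV_{\max B}^{-1}X_B^\top .$$
Here $X_B$ is the $T\times d$ matrix with rows $z_s^\top$ for $s\in B$ and zero rows elsewhere.

Since $X_B^\top X_B\preceq V_{\max B}$, each matrix $X_BV_{\max B}^{-1}X_B^\top$ has norm at most one. Blocks of equal length are disjoint, so $Q_v\preceq2\Lambda\,\mathrm{Id}$. By (7), $\operatorname{tr}Q_v\le4d\Lambda^2$. By (F1), Lemma 3 applies and bounds this contribution by $8dK\Lambda^2+8m\Lambda\mathcal I_\ell$.

Substituting $\sigma^2=m\Lambda^3$ yields
$$\mathcal I_{\ell+1}\le\Big(1+\frac4{\Lambda^2}\Big)\mathcal I_\ell+\frac{CdK\Lambda^2}m .$$
Iterating at most $\Lambda$ times proves the lemma. □

Next we bound the prediction errors. For a round that reaches layer $\ell$, and with $j=j(v)$, equations (3) and (4) give
$$\hat\mu_{v,t}-\mu_{v,t}=x_{v,t}^\top V_{t-1}^{-1}\Big[-2^jw_v+\sum_{s<t}z_s(\tilde y_{v,s}-y_{v,s})+\sum_{s<t}z_s\epsilon_{v,s}+\sum_{B\in\mathcal D_t}\gamma_B\Big]. \tag{8}$$
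Call the four resulting terms the *ridge*, *sampling*, *noise* and *mask* errors. Sum the first three over $v\in N_t(a)$, and let $f_t^\ell$ be the largest absolute value of this sum over the candidates $a$. Set $f_t^\ell=0$ if the round does not reach the layer.

**LEMMA 5.** *For every $\ell\le L+1$, we have $\mathbb E\sum_t(f_t^\ell)^2\le C\Delta dK\Lambda^7/q_\ell$.*

PROOF. The coin of layer $\ell$ in round $t$ is independent of $f_t^\ell$. A round that reaches the layer is taken whenever that coin shows heads. Hence
$$q_\ell\,\mathbb E\sum_t(f_t^\ell)^2\le\mathbb E\sum_{t\text{ taken}}(f_t^\ell)^2 .$$
We bound the contributions of the three errors to the right side.

*Ridge error.* Since $V_{t-1}\succeq2^j\,\mathrm{Id}$, its absolute value is at most $\omega_v$.

*Sampling error.* Condition on $(\epsilon,U_\ell)$. The coefficients $c_s=x_{v,t}^\top V_{t-1}^{-1}z_s$ are then fixed, with
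$$\sum_{s<t}c_s^2\le h_{v,j},\qquad |c_s|\le\sqrt{2^{-j}h_{v,j}} .$$
By (2), the error is a sum of independent centered terms, each bounded by $Y\Lambda\omega_v$. Its variance is at most $(Y\Lambda\omega_v)^2$. By Bernstein's inequality, its absolute value exceeds $uY\Lambda\omega_v$ with probability at most $2e^{-u^2/(2+2u/3)}$.

A union bound over users gives a variable $M_t$ with $\mathbb E[M_t^2\mid\epsilon,U_\ell]\le C\Lambda^2$ such that every sampling error in the round is at most $M_tY\Lambda\omega_v$ in absolute value.

By Lemma 2 and Cauchy–Schwarz, $(\sum_{v\in N_t(a)}\omega_v)^2\le4\Delta H_t$ for every candidate. Both $H_t$ and the set of taken rounds are determined by $U_\ell$. The ridge and sampling errors thus contribute at most
$$C\Delta\,\mathbb E\sum_{t\text{ taken}}(1+M_tY\Lambda)^2H_t\le C\Delta\,(1+\Lambda^4\,\mathbb EY^2)\,dK\Lambda^2\le C\Delta dK\Lambda^7 .$$

*Noise error.* In a taken round, regression $(v,j(v))$ has $z_t=x_{v,t}$. The noise error is then $(P_{v,j(v)}\epsilon_v)_t$, where $P_{v,j}$ is the matrix of Lemma 1. By Cauchy–Schwarz, its contribution is at most
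$$C\Delta\,\mathbb E\sum_v\epsilon_v^\top Q_v\epsilon_v,\qquad Q_v=\sum_jP_{v,j}^\top P_{v,j}.$$
These matrices are determined by $U_\ell$, with $Q_v\preceq6\Lambda\,\mathrm{Id}$ and $\operatorname{tr}Q_v\le2d\Lambda^2$. Lemmas 3 and 4 bound the contribution by
$$C\Delta(dK\Lambda^2+m\Lambda\mathcal I_\ell)\le C\Delta dK\Lambda^4.\qquad\square$$

**THEOREM 1.** *In the setting of Section 3 and under Assumption 1, MaskedNet satisfies*
$$\mathcal R_T\le C\Lambda^{9/2}(\Delta m)^{1/4}\sqrt{dKT}.$$
*If $\chi\le\Delta$, the same bound holds for $\mathcal R'_T$. In particular, with $\Delta=\chi=K$, both regrets are at most $C\Lambda^{9/2}K\sqrt{dT}$ for every fixed sequence of networks and contexts and every joint noise law with sub-Gaussian rows.*

PROOF. We show that $\mathcal R_T\le C\Lambda\rho T$. The parameters satisfy
$$mdK\Lambda^7=\rho r_*T,\qquad \Delta dK\Lambda^7=q_{L+1}\,\rho^2T. \tag{9}$$

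*Step 1: the masks are small when a layer passes.* Fix $\ell\le L$ and condition on $U_\ell$. The mask errors in (8) are centered Gaussians, independent across users. Their variances are at most $\sigma^2\Lambda\omega_v^2$, because $V_{\max B}\preceq V_{t-1}$ for $B\in\mathcal D_t$.

If the layer passes round $t$, Lemma 2 bounds the variance of a candidate's total mask error by
$$4\sigma^2\Lambda H_t\le r_\ell^2/(100\Lambda).$$
This error exceeds $r_\ell/4$ in absolute value with probability at most $2e^{-3\Lambda}$. The probability that this happens for some arm, round and layer is at most $2KT\Lambda e^{-3\Lambda}\le1/T$. Gaps are at most $2\Delta$, so this event adds at most $2\Delta\le2\rho T$ to the regret. Step 2 takes place outside it.

*Step 2: the gaps of surviving arms.* Fix a round. Let $A^k$ be the candidate set of layer $k$, and let $g^k=\max_{A^k}g_t$. Suppose layer $k\le L$ passes. Its predictions are within $e=r_k/4+f_t^k$ of $g_t$ on $A^k$. Therefore
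$$g^{k+1}\ge g^k-2e,\qquad g_t(a)\ge g^k-r_k-2e\quad(a\in A^{k+1}).$$
If $f_t^k\le r_k/4$, then $2e\le r_k$. In that case the best candidate survives and $g^{k+1}=g^k$. Otherwise $2e\le4f_t^k\le16(f_t^k)^2/r_k$.

Put $F_t=16\sum_{k\le L}(f_t^k)^2/r_k$. It follows that the best arm of $A^\ell$ has gap at most $F_t$, and every arm of $A^\ell$ has gap at most $F_t+2r_{\ell-1}$. For $\ell=1$ this holds because $r_0=\Delta$. So the played arm has gap at most

- $F_t+2r_{\ell-1}$ if layer $\ell$ takes the round;
- $F_t+2f_t^{L+1}$ if no layer takes it, since the last layer has no mask.

*Step 3: summation.* Lemma 5, (9) and $q_kr_k=\rho$ give $\mathbb E\sum_tF_t\le CL\rho T$. They also give $\mathbb E\sum_t(f_t^{L+1})^2\le C\rho^2T$, and hence $\mathbb E\sum_tf_t^{L+1}\le C\rho T$.

It remains to sum the terms $2r_{\ell-1}$. Rounds taken on heads cost at most $2r_{\ell-1}q_\ell T\le4\rho T$ per layer in expectation.

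By Lemma 2, the number of rounds that layer $\ell\le L$ takes because $H_t$ is large is at most
$$800\,\sigma^2dK\Lambda^4/r_\ell^2=800\,\rho r_*T/r_\ell^2 .$$
Each costs $4r_\ell$, and $\sum_{1\le\ell\le L}r_*/r_\ell\le2$. Their total cost is at most $C\rho T$. This proves the bound on $\mathcal R_T$.

*Step 4: payoff regret.* If $\chi\le\Delta$, then $q_{L+1}=1$ and every round is taken. Let $p=(p_{v,t})$ hold the observation probabilities of the layer that takes each round. By (F1) and (F2), $p$ is determined by $U_{L+1}$ and
$$\mathcal R'_T-\mathcal R_T=-\mathbb E\langle p,\epsilon\rangle .$$
Moreover, $\|p\|^2\le\sum_{v,t}p_{v,t}\le mT$. For $\theta>0$, apply (5) to $-\theta\langle p_G,\epsilon_G\rangle-\theta^2\|p_G\|^2/2$ and sum over the groups. This gives
$$-\mathbb E\langle p,\epsilon\rangle\le\theta mT/2+m\mathcal I_{L+1}/\theta .$$
Optimizing $\theta$ and using Lemma 4 bounds the right side by $C\Lambda^{3/2}\sqrt{mdKT}$. □

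The lower bound needs no dependence across time. It combines the classical argument of [4] with the duplication of payoffs used in [16].

**THEOREM 2.** *Let $1\le m\le K$ and $T\ge d^2K/m$. For every algorithm there is an instance with $\Delta=\chi=m$, a static undirected network and noise that is i.i.d. over rounds, on which $\mathcal R_T=\mathcal R'_T\ge c\sqrt{mdKT}$.*

PROOF. Let $s=\max\{1,\lfloor m/2\rfloor\}\ge m/3$ and $k=\lfloor K/s\rfloor\ge2$. Form $k$ disjoint cliques of $s$ users. The remaining users are isolated, unselectable and noiseless.

In each round, the members of a clique share one fresh $\mathcal N(0,1)$ noise variable. Grouping together the $i$-th members of all cliques verifies Assumption 1. The two regrets agree because rounds are independent.

Use $d$ phases of $n=\lfloor T/d\rfloor$ rounds, followed by zero contexts. In phase $i$, every context is the $i$-th basis vector. For each $i$, choose a clique uniformly and independently. Give its members $i$-th coordinate $\theta=\frac14\sqrt{k/n}$, and give all other users $i$-th coordinate zero. The condition on $T$ ensures $\|w_v\|^2\le d\theta^2\le1$.

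Fix a phase and the choices for all other phases. Let $n_a$ count the selections of clique $a$ in this phase. Write $\mathbb E_a$ for the case that $a$ is chosen, and $\mathbb E_0$ for the case that the coordinate is zero for everyone. Up to the end of the phase, the relative entropy from the second law to the first is $\theta^2\mathbb E_0n_a/2$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_a\mathbb E_an_a\le\frac nk+\frac{n\theta}2\sqrt{\frac nk}\le\frac{5n}8 .$$
Each phase therefore costs at least $3s\theta n/8$ on average. The total is $\frac3{32}sd\sqrt{kn}\ge c\sqrt{mdKT}$. □

## 6. PRACTICAL ISSUES

### 6.1 Dynamic network

When nothing is known about degrees or dependence, take $\Delta=\chi=K$. Theorems 1 and 2 give the minimax rate $\tilde\Theta(K\sqrt{dT})$ for $T\ge d^2$.

The environment may change arbitrarily between rounds, but it must be fixed in advance. With martingale noise, adaptive action sets raise the regret of linear bandits by a polynomial factor in the number of actions [13]. With dependent users they can make $\mathcal R_T$ linear.

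**PROPOSITION 1.** *If $\mathcal K_t$ may depend on the previous round's payoffs, then every algorithm has $\mathcal R_T\ge(T-1)/8$ on some instance with $K=2$ and $d=1$ that satisfies (1).*

PROOF. Use no edges and unit contexts. Let $\zeta_t,\zeta'_t$ for $t\ge0$ be independent uniform signs, and let $\theta\in\{-1,1\}$. Put $y_{1,t}=\zeta_t$. Put $y_{2,t}=\zeta'_t$ if $\zeta_{t-1}=1$, and $y_{2,t}=\theta$ otherwise.

Each user's payoffs are i.i.d. signs, with means $w_1=0$ and $w_2=\theta/2$. Hoeffding's lemma gives (1).

Let user 1 always be selectable. Let user 2 be selectable only when $t\ge2$ and $y_{1,t-1}=1$. The law of the learner's observations then does not depend on $\theta$. Averaged over $\theta$, each round with two arms costs $1/4$. The expected number of such rounds is $(T-1)/2$. □

### 6.2 Static network with local dependence

Suppose the network is fixed and has maximum degree at most $\Delta-1$. Suppose also that sets of users with no edge between them have independent noise. This allows every edge to carry shocks that reach its two endpoints at different times.

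A greedy coloring gives Assumption 1 with $\chi=\Delta$. The regret is then $\tilde O(\sqrt{\Delta dKT})$, whatever the lags. The instance of Theorem 2 is of this kind, so the rate is optimal over this class when $T\ge d^2K/\Delta$.

### 6.3 No edges

With $\Delta=1$ we recover the disjoint linear model of [17], with changing sets of arms. If the arms are coupled arbitrarily, Theorem 1 gives $\mathcal R_T=\tilde O(K^{3/4}\sqrt{dT})$.

## 7. ILLUSTRATIVE EXAMPLE

We now make the rumor example of the introduction precise. Take $d=1$ and no edges, so that NetBandits is a version of LinUCB. With its parameters set to $R=S=\lambda=1$, it gives a user with context $x\ge0$ the index
$$x\Big(\hat w+\frac{\beta(V)}{\sqrt V}\Big),\qquad \beta(V)=1+\sqrt{2\ln(1/\delta)+\ln V}.$$
Here $\hat w$ is the user's ridge estimate, and $V$ is one plus the sum of its squared observed contexts. The user of largest index is selected. We break ties by smallest label.

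**THEOREM 3.** *For every $\delta\in(0,1/2]$ there is an instance with $K=O(\log(1/\delta)\log\log(8/\delta))$ users and contexts fixed in advance such that:*

- *each user's noise is a sequence of i.i.d. uniform signs, so (1) holds;*
- *NetBandits has $\min\{\mathcal R_T,\mathcal R'_T\}\ge T/3-4K$ for all $T\ge2K$.*

PROOF. Let $\zeta_0,\zeta_1,\dots$ be i.i.d. uniform signs. Users $v<K$ have $w_v=0$ and $\epsilon_{v,t}=\zeta_t$. User $K$ has $w_K=1$ and $\epsilon_{K,t}=\zeta_{t-1}$.

Selections at context zero change no estimate, so we do not count them. Suppose user $K$ has been selected $n$ times at context $1/2$, always with payoff $-1/2$. Its index at that context is
$$u_n=\frac12\Big(-1+\frac1V+\frac{\beta(V)}{\sqrt V}\Big),\qquad V=1+\frac n4 .$$
Since $2\ln(1/\delta)>1$, this decreases strictly to $-1/2$. Let $n_0=O(\log(1/\delta))$ be the first $n$ with $u_n\le0$. Put $s=\lceil\log_2(100n_0)\rceil$ and $K=n_0s+1$.

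Play begins with stages $n=0,\dots,n_0-1$, each made of $s$ trials. Number all trials consecutively. Trial $i$, belonging to stage $n$, has two rounds. All contexts not mentioned are zero.

- In round $2i-1$, user $i$ has context 1. It is selected and pays $\zeta=\zeta_{2i-1}$.
- In round $2i$, user $K$ has context $1/2$. User $i$ has context $\alpha_n=\sqrt2u_n/\beta(2)\in(0,1)$, and therefore index $u_n+\alpha_n\zeta/2$.

Suppose that before this trial user $K$ has been selected at least $n$ times, always with payoff $-1/2$. Its index is then at most $u_n$. It can be selected only if $\zeta=-1$, in which case it again pays $-1/2$. If it has exactly $n$ selections and $\zeta=-1$, it is selected.

With probability at least $1-n_02^{-s}\ge0.99$, every stage contains a trial with $\zeta=-1$. By induction, user $K$ then ends the trials with a nonpositive index.

In all later rounds, give user $K$ context $1/2$ and every other user context zero. On the event above, NetBandits selects user 1 forever and loses $1/2$ per round. Thus $\mathcal R_T\ge0.99\,(T-2K)/2$.

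On that event, its later payoffs also have mean zero. No payoff exceeds $3/2$, so $\mathcal R'_T\ge(T-2K)/2-3K-0.015\,T$. □

User $K$ is optimal in every round of this instance, so the bound also holds against the best fixed arm. For any $\delta$ polynomially small in $T$, the instance has only $O(\log T\log\log T)$ users, and MaskedNet has regret $\tilde O(\sqrt T)$ on it.

The guarantee of [9] therefore requires their noise condition to be read with respect to the joint history of all users. Under that stronger reading, the confidence sets of [1] do apply.

## 8. CONCLUSION AND FUTURE WORK

When networks and contexts are fixed in advance, arbitrary dependence between sub-Gaussian users changes the worst-case regret of networked bandits by at most logarithmic factors. It can nevertheless defeat the standard optimistic algorithm. Limiting the information that sampling decisions carry about the noise restores the optimal rate.

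One regime remains open. When the network is sparse but the dependence is widespread, so that $\chi>\Delta$, our upper and lower bounds differ by a factor of $(\chi/\Delta)^{1/4}$, apart from logarithms. We do not know whether $\tilde O(\sqrt{\Delta dKT})$ is attainable there. Our upper bounds also hold only in expectation and use known values of $\Delta$ and $\chi$. We have not optimized the logarithmic factors or evaluated the algorithm empirically.
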